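# UNIFORM SHARPNESS, RANDOM WALKS AND THE SIZE OF EFFICIENT SETS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk's Hölder stability theorem for uniformly sharp efficient solutions does not require uniqueness. We determine how many solutions its assumptions allow. Consider a problem in a Banach space $X$ with $m$ criteria, $d$ parameters, Lipschitz data, bounded feasible sets and uniformly sharp solutions, and let $k=d+m-1\ge1$. If the problem is convex jointly in the parameter and the decision, then the number of $2^{-n}$-separated solutions is $O((2^n\mu_X(n))^k)$. Here $\mu_X(n)$ is the supremum of the mean norms of $n$-step dyadic martingales with increments in the unit ball of $X$. In every Banach space of dimension at least $2k$ we construct one problem which attains this bound at all scales. The resulting growth rate characterizes superreflexivity.

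## Introduction

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B_X$. Let $Y$ be an $m$-dimensional normed space ordered by a closed convex pointed cone $\mathcal K$ with nonempty interior. For $u\in U_0=[0,1]^d$ consider

$$(VOP)_u\qquad \mathcal K\text{-}\min\ \phi(u,x),\quad x\in C(u),$$

where the sets $C(u)\subset X$ are nonempty and lie in a fixed ball. The case $d=0$ is that of a single problem. We write $S(u)$ for the set of efficient solutions, $|\cdot|$ for the Euclidean norm, and

$$\Sigma=\bigcup_{u\in U_0}S(u),\qquad k=d+m-1 .$$

We always assume $k\ge1$. The following conditions will be used.

- **(i):** $\phi$ is Lipschitz on the graph of $C$.
- **(ii):** $C(u)\subset C(u')+L|u-u'|B_X$ for some $L$ and all $u,u'\in U_0$.
- **(iii):** *Domination:* for each $x\in C(u)$ there is $x_0\in S(u)$ with $\phi(u,x_0)\le\phi(u,x)$.
- **(iv):** *Uniform sharpness:* there is $\beta>0$ such that, for all $u\in U_0$, $x_0\in S(u)$ and $x\in C(u)$,
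$$\operatorname{dist}\big(\phi(u,x)-\phi(u,x_0),-\mathcal K\big)\ge\beta\|x-x_0\|^2 .$$
- **(v):** *Convexity:* the graph of $C$ is convex and $\phi$ is $\mathcal K$-convex on it.

Bednarczuk [4, Theorem 4.1] proved that (i)–(iv) make $S$ Hölder of order $1/2$. Condition (iv) comes from her notion of strong pseudomonotonicity, which was designed to permit more than one solution. Condition (v) covers convex problems with perturbed right-hand sides.

We ask how far from unique the solutions can be, and how much of the square root loss is real. Let $P(\Sigma,\varepsilon)$ be the largest number of points of $\Sigma$ with mutual distances at least $\varepsilon$. The square root estimate gives $P(\Sigma,\varepsilon)=O(\varepsilon^{-2k})$. Lipschitz dependence on the $d$ parameters and the $m-1$ trade-offs would give $O(\varepsilon^{-k})$.

Theorems 3.1 and 3.2 give the exact worst-case order under (i)–(v) in every Banach space of dimension at least $2k$. Together with Example 3.3, they include the following cases.

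| Assumptions | Space $X$ | Worst-case order of $P(\Sigma,\varepsilon)$ |
|---|---|---|
| (i)–(iv) | $\dim X\ge3k$ | $\varepsilon^{-2k}$ |
| (i)–(v) | not superreflexive | $\varepsilon^{-k}\log^{k}(1/\varepsilon)$ |
| (i)–(v) | $L_p[0,1]$, $1<p<\infty$ | $\varepsilon^{-k}\log^{k/\min(p,2)}(1/\varepsilon)$ |
| (i)–(v) | Hilbert, $\dim X\ge2k$ | $\varepsilon^{-k}\log^{k/2}(1/\varepsilon)$ |

Sharp efficient solutions are studied in [3, 10]. Later papers on non-unique solutions, such as [12, 15], give further sufficient conditions for Hölder continuity. For smooth strongly convex criteria on a Euclidean space, the efficient set is a Lipschitz image of the simplex of weights ([19, Lemma 2]; see also [9]). Bolte and Pauwels [5] constructed a Tikhonov path of infinite length, in a setting where uniform sharpness is not required. Estimates of Dudley's type [8] concern the approximation of convex sets, and hence the objective space. We know of no earlier determination of the order of $P(\Sigma,\varepsilon)$ under (i)–(v), even for two criteria in the plane.

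We borrow two ideas. The first is the correspondence between Zygmund functions and martingales with bounded increments [1]; see [13] for the size of the graphs of such functions. The second is the logarithmic Laplace transform of a log-concave measure, as used by Klartag [11] and by Bubeck and Eldan [7]. The main difficulty is that the value function of a convex problem may have very different curvature in different directions and at different scales. We construct a single Riemannian metric which controls all scales at once.

Section 1 concerns random walks in $X$. Section 2 proves a counting theorem for finite families of solutions. Section 3 contains the upper bound and the matching construction. Section 4 treats particular spaces and Hölder parametrizations.

## 1. Random walk concepts

We write $a\lesssim b$ for $a\le cb$. The constant $c$ may depend on $k$, on the numbers $q$ and $r$ below, and on the data when a particular problem is considered. It never depends on $n$ or on the points chosen.

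Let $r_1,r_2,\dots$ be independent uniform signs. A *walk* in $X$ is a sequence

$$M_n=\sum_{j=1}^n r_jb_j,\qquad b_j=b_j(r_1,\dots,r_{j-1})\in X .$$

The vectors $b_j$ are its *steps*. Put

$$\mu(n)=\mu_X(n)=\sup\{\mathbb E\|M_n\|:\ \text{all steps have norm at most }1\}.$$

Up to normalization, this is the sequential Rademacher complexity [18] of the dual ball. The function $\mu$ is nondecreasing and subadditive. Khinchin's inequality gives $\sqrt n/2\le\mu(n)\le n$.

**Lemma 1.1.** *If a walk satisfies $\sum_{j\le n}\|b_j\|^2\le n$ on every path, then $\mathbb E\|M_n\|^q\lesssim\mu(n)^q$ for each $q\ge1$.*

*Proof.* Let $a_j=\max(1,\lceil\|b_j\|\rceil)$. Replace the $j$-th step by a simple random walk with step $b_j/a_j$, run until its signs sum to $\pm a_j$. Its conditional mean duration is $a_j^2\le2+2\|b_j\|^2$.

We obtain a walk with steps of norm at most $1$. Its duration $\vartheta$ satisfies $\mathbb E\vartheta\le4n$, and its final position has the law of $M_n$. Cutting it into blocks of $n$ steps gives

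$$\mathbb E\|M_n\|\le\mu(n)\sum_{l\ge0}\mathbb P(\vartheta>ln)\le5\mu(n).$$

Let $M^*=\max_{j\le n}\|M_j\|$. By Doob's inequality, $\mathbb P(M^*\ge10\mu(n))\le1/2$. The same holds for the continuation of $M$ after any initial segment.

Each step has norm at most $\sqrt n\le2\mu(n)$. Conditioning at the first time when $\|M_j\|\ge12l\mu(n)$, we therefore get

$$\mathbb P\big(M^*\ge12(l+1)\mu(n)\big)\le\tfrac12\,\mathbb P\big(M^*\ge12l\mu(n)\big),\qquad l\ge 0.$$

This exponential tail proves the lemma. □

**Lemma 1.2.** *Let $\dim X\ge r\ge1$. There is an infinite walk with steps of norm at most $1$ such that*

$$\mathbb E\operatorname{dist}(M_n,V)\gtrsim\mu(n)$$

*for all $n\ge r+1$ and all subspaces $V\subset X$ with $\dim V<r$.*

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $e_1,\dots,e_r$ with biorthogonal functionals $e_a^*$ of norm $1$. Some combination $\sum\lambda_ae_a^*$ with $\max|\lambda_a|=1$ vanishes on $V$. Hence $\operatorname{dist}(e_a,V)\ge1/r$ for some $a$.

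For $\nu\ge1$ form a block of $r+1$ independent walks, each with $\nu$ steps of norm at most $1$. The first, $M'$, satisfies $\mathbb E\|M'_\nu\|\ge\mu(\nu)/2$. The others are the simple random walks along $e_1,\dots,e_r$.

Let $\delta$ be the mean distance from $V$ of the total displacement of the block. By Jensen's inequality, $\delta$ is at least the corresponding mean for each of the $r+1$ parts. In particular, $\delta\ge\sqrt\nu/(2r)$.

Let $v_a^*$ be norm-one extensions of the coordinate functionals of an Auerbach basis of $V$. The associated projection onto $V$ has norm at most $r-1$, so

$$\|x\|\le r\operatorname{dist}(x,V)+\sum_a|v_a^*(x)|\qquad(x\in X).$$

Since $\mathbb E|v_a^*(M'_\nu)|\le\sqrt\nu$, we obtain $\mu(\nu)/2\le r\delta+r\sqrt\nu\le(r+2r^2)\delta$.

Concatenate independent blocks with $\nu=1,2,4,\dots$. For $n\ge r+1$ the first $n$ steps contain a complete block with $\nu\ge n/(4r+4)$. Jensen's inequality and the subadditivity of $\mu$ finish the proof. □

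## 2. Sharp families

Fix $e\in\operatorname{int}\mathcal K$ with $\|e\|=1$ and a hyperplane $H\cong\mathbb R^{m-1}$ with $H\cap\mathcal K=\{0\}$. Write $y=(\sigma,t)$ for $y=\sigma+te$, $\sigma\in H$. There are $\alpha,\alpha'>0$ such that

$$\{t\ge\alpha'|\sigma|\}\subset\mathcal K\subset\{t\ge\alpha|\sigma|\}.$$

The function $t+\alpha|\sigma|$ is Lipschitz, and it is nonpositive on $-\mathcal K$. Thus

$$y\le(t+\alpha'|\sigma|)e,\qquad \operatorname{dist}(y,-\mathcal K)\gtrsim t+\alpha|\sigma|.\tag{1}$$

For a probability vector $\theta=(\theta_1,\dots,\theta_N)$ we write $x_\theta=\sum\theta_ix_i$, and similarly for other indexed quantities. We call $(x_i,s_i,t_i)_{i\le N}\subset X\times\mathbb R^k\times\mathbb R$ a *sharp family* if $|s_i|\le1$ and

$$\|x_\theta-x_i\|^2\le t_\theta-t_i+|s_\theta-s_i|\qquad\text{for all }i\text{ and }\theta .\tag{2}$$

Adding two instances of (2) in which $\theta$ is a vertex gives

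$$\|x_i-x_j\|^2\le|s_i-s_j|\le2.\tag{3}$$

**Proposition 2.1.** *Assume (i), (ii), (iv) and (v). There is $\gamma>0$ such that any $x_1,\dots,x_N\in\Sigma$ can be completed to a sharp family $(\gamma x_i,s_i,t_i)$. Without (v), the same construction gives (3) for the points $\gamma x_i$.*

*Proof.* Let $x_i\in S(u_i)$ and $\phi(u_i,x_i)=(\sigma_i,t_i)$. By (v), $x_\theta\in C(u_\theta)$ and $\phi(u_\theta,x_\theta)\le(\sigma_\theta,t_\theta)$. By (ii), there is $x'\in C(u_i)$ with $\|x'-x_\theta\|\le L|u_\theta-u_i|$. By (i) and (1),

$$\phi(u_i,x')-\phi(u_i,x_i)\le\lambda e,\qquad \lambda=t_\theta-t_i+\alpha'|\sigma_\theta-\sigma_i|+c|u_\theta-u_i|.$$

Efficiency of $x_i$ forces $\lambda\ge0$, and then (iv) gives $\beta\|x'-x_i\|^2\le\lambda$. With $s_i=(u_i,\sigma_i)$ it follows that

$$\|x_\theta-x_i\|^2\le\tfrac2\beta(t_\theta-t_i)+c'|s_\theta-s_i|.$$

The $s_i$ lie in a fixed bounded set. Multiplying $x_i$, $s_i$ and $t_i$ by suitable constants gives (2). When $\theta$ is a vertex, (v) has not been used. □

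Fix a sharp family for the rest of this section. Let $B$ be the closed unit ball of $\mathbb R^k$ and put $v^*(p)=\max_i(\langle p,s_i\rangle-t_i)$. By the minimax theorem we may define

$$v(z)=\min_\theta\big(t_\theta+|z-s_\theta|\big)=\max_{p\in B}\big(\langle p,z\rangle-v^*(p)\big).$$

This function is convex and $1$-Lipschitz. For each $z$ choose a minimizer $\theta(z)$ and put $x(z)=x_{\theta(z)}$. By (2), $v(s_i)=t_i$ and $x(s_i)=x_i$. Put

$$\Delta_z(\zeta)=v(z+\zeta)+v(z-\zeta)-2v(z),\qquad g_i(\zeta)=x(s_i+\zeta)-x_i .$$

The function $\Delta_z$ is convex and even, and $0\le\Delta_z(\zeta)\le2|\zeta|$.

**Lemma 2.2.** *If $\sum_a\lambda_a\zeta_a=0$ is a finite linear relation in $\mathbb R^k$, then*

$$\Big\|\sum_a\lambda_ag_i(\zeta_a)\Big\|\le3\Big(\sum_a|\lambda_a|\Big)\max_a\Delta_{s_i}(\zeta_a)^{1/2}.$$

*Proof.* First let $\lambda_a\ge0$ and $\sum\lambda_a=1$. Apply (2) with $\theta=\sum\lambda_a\theta(s_i+\zeta_a)$. Since $\sum\lambda_av(s_i-\zeta_a)\ge v(s_i)$,

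$$\Big\|\sum\lambda_ag_i(\zeta_a)\Big\|^2\le\sum\lambda_av(s_i+\zeta_a)-v(s_i)\le\sum\lambda_a\Delta_{s_i}(\zeta_a).$$

In particular, $\|g_i(\zeta)+g_i(-\zeta)\|\le2\Delta_{s_i}(\zeta)^{1/2}$. In the general case, replace $(\lambda_a,\zeta_a)$ by $(-\lambda_a,-\zeta_a)$ whenever $\lambda_a<0$ and combine these two estimates. □

**Lemma 2.3.** *Let $n\ge1$, $\varepsilon=2^{-n}$ and $A=8(k+1)$. There is a smooth convex function $W$ on $\mathbb R^k$ whose Hessian norms $|\zeta|_z=\langle\nabla^2W(z)\zeta,\zeta\rangle^{1/2}$ satisfy:*

- **(a):** $\sqrt n\,|\zeta|\le|\zeta|_z\le2\varepsilon^{-1}|\zeta|$;
- **(b):** *if $|z'-z|_z\le\varepsilon/2$, then $\frac12|\zeta|_z\le|\zeta|_{z'}\le2|\zeta|_z$ for all $\zeta$;*
- **(c):** $\int_{2B}\det\nabla^2W(z)\,dz\lesssim n^k$;
- **(d):** *if $|\zeta|\le8$, then* $\displaystyle\sum_{j\ge0}4^j\big(\Delta_z(2^{-j}\zeta)-A\varepsilon^2\big)_+\lesssim|\zeta|_z^2$.

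*Proof.* We use two known facts about a centered real log-concave random variable $Z$. First, $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ by [7, Lemma 2]. Second, by Borell's lemma [6], there is an absolute constant $c_0>0$ such that $\mathbb EZ^2\le c_0$ implies $\mathbb E\exp|Z|\le2$.

Define

$$w_h(z)=h\log\int_B\exp\frac{\langle p,z\rangle-v^*(p)}h\,dp,\qquad W(z)=\frac n2|z|^2+\sum_{l=0}^{2n}w_{2^{-l}}(z).$$

For fixed $z$ and $h$, the function $\psi(p)=(v(z)+v^*(p)-\langle p,z\rangle)/h$ is convex and nonnegative on $B$. Let $p$ be random with density proportional to $\exp(-\psi)$ on $B$. Then $Z=\langle p-\mathbb Ep,\zeta\rangle/h$ is centered and log-concave. Differentiation gives

$$\nabla w_h(z)=\mathbb Ep,\qquad \nabla^2w_h(z)[\zeta,\zeta]=h\mathbb EZ^2,\qquad\nabla^3w_h(z)[\zeta,\zeta,\zeta]=h\mathbb EZ^3 .$$

Since $0\le h\mathbb EZ^2\le|\zeta|^2/h$, we get (a). The map $\nabla W$ is injective and sends $2B$ into $5nB$, which gives (c).

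The first fact and $h\ge\varepsilon^2$ give $|\nabla^3W(z)[\zeta,\zeta,\zeta]|\le2\varepsilon^{-1}|\zeta|_z^3$. Thus $W/\varepsilon^2$ is self-concordant. By [14, Theorem 2.1.1], if $\rho=|z'-z|_z/\varepsilon<1$, then

$$(1-\rho)|\zeta|_z\le|\zeta|_{z'}\le(1-\rho)^{-1}|\zeta|_z .$$

This gives (b).

For (d) we first prove that

$$\Delta_z(\zeta)\ge Ah\quad\Longrightarrow\quad\nabla^2w_h(z)[\zeta,\zeta]\ge c_0h .\tag{4}$$

Fix $p_0\in B$ and restrict the integral below to $(p_0+B)/2$. Convexity of $\psi$ gives

$$\int_B\exp(Z-\psi)\ge2^{-k}\exp\frac{Z(p_0)-\psi(p_0)}2\int_B\exp\frac{Z-\psi}2 .$$

The last integral is at least $\int_B\exp(-\psi)$, because $\psi\ge0$ and $\mathbb E\exp(Z/2)\ge1$. Hence $\max_B(Z-\psi)\le2\log(2^k\mathbb E\exp Z)$. The same holds for $-Z$, so

$$\Delta_z(\zeta)/h=\max_B(Z-\psi)+\max_B(-Z-\psi)\le4\log\big(2^k\,\mathbb E\exp|Z|\big).$$

If $\mathbb EZ^2\le c_0$, the right side is less than $A$. This proves (4).

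Now let $|\zeta|\le8$ and $\delta_j=\Delta_z(2^{-j}\zeta)$, so that $\delta_j\le16\le A$. Whenever $\delta_j>A\varepsilon^2$, let $h_j\in[\varepsilon^2,1]$ be the power of $2$ with $Ah_j\le\delta_j<2Ah_j$. These numbers are distinct, since $\delta_{j+1}\le\delta_j/2$. By (4) applied to $2^{-j}\zeta$,

$$4^j\delta_j\le\frac{2A}{c_0}\nabla^2w_{h_j}(z)[\zeta,\zeta].$$

Summing over these $j$ gives (d). □

**Theorem 2.4.** *If the points $x_1,\dots,x_N$ of a sharp family have mutual distances at least $2^{-n}$, where $n\ge1$, then*

$$N\le c_k\big(2^n\mu_X(n)\big)^k,$$

*where $c_k$ depends only on $k$.*

*Proof.* Put $\varepsilon=2^{-n}$, $q=3k$ and $\tau=\mu(n)/\sqrt n\ge1/2$. Take $W$ from Lemma 2.3, and write

$$|\cdot|_i=|\cdot|_{s_i},\qquad D_i=(\det\nabla^2W(s_i))^{1/2}\ge n^{k/2}.$$

*Step 1: linear approximation.* By (a) and the term $j=0$ of (d),

$$\Delta_{s_i}(\zeta)\lesssim\varepsilon^2\qquad\text{if }|\zeta|_i\le3\varepsilon.\tag{5}$$

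Choose a basis of $\mathbb R^k$ which is orthogonal for $|\cdot|_i$ and consists of vectors of $|\cdot|_i$-length $\varepsilon$. Let $T_i:\mathbb R^k\to X$ be the linear map which agrees with $g_i$ on this basis. By Lemma 2.2 and (5), there is $c_1=c_1(k)$ with

$$\|g_i(\zeta)-T_i\zeta\|\le c_1\varepsilon\qquad\text{if }|\zeta|_i\le3\varepsilon .\tag{6}$$

Put $\Lambda_i=\max\{\|T_i\zeta\|:|\zeta|_i\le1\}$.

Increasing $n$ by a constant depending on $k$ changes the asserted bound only by a constant factor. We may therefore assume that the $x_i$ are $(2c_1+1)\varepsilon$-separated.

*Step 2: counting by volume.* Let $E_i=\{z:|z-s_i|_i\le\varepsilon/2\}$ and $\Omega=\bigcup E_i\subset\operatorname{int}(2B)$. For $z\in\Omega$ let $i(z)$ be the least index with $z\in E_{i(z)}$.

If $z\in E_i\cap E_j$, two applications of (b) give $|s_j-s_i|_i\le3\varepsilon$ and $D_j\le4^kD_i$. Fix $z\in E_i$. By (6), the vectors $T_i(s_j-s_i)$ with $z\in E_j$ are $\varepsilon$-separated. They lie in a ball of radius $3\varepsilon\Lambda_i$ in a space of dimension at most $k$. So there are at most $(1+6\Lambda_i)^k$ such indices $j$.

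The product $D_j\operatorname{vol}E_j$ is a constant multiple of $\varepsilon^k$. Summing over $j$ gives

$$N\varepsilon^k\lesssim\int_\Omega(1+\Lambda_{i(z)})^kD_{i(z)}\,dz.\tag{7}$$

*Step 3: an estimate in one direction.* Fix $\omega\in\mathbb R^k$ with $|\omega|=1$. For $Q\in\{2\sqrt n,4\sqrt n,8\sqrt n,\dots\}$ put

$$\Omega_Q=\{z\in\Omega:\ Q/2\le|\omega|_{i(z)}<Q\}.$$

By (a), these sets partition $\Omega$, and they are empty for $Q>4/\varepsilon$. We claim that

$$\int_{\Omega_Q}\|T_{i(z)}\omega\|^q\,dz\lesssim(Q\tau)^q .\tag{8}$$

Let $Q\le4/\varepsilon$. By Fubini's theorem it suffices to prove the corresponding bound on each segment $\{y+t\omega:-2\le t<2\}$ with $y\perp\omega$.

Let $I_j(t)=[a,a+\ell_j)$ be the dyadic subinterval of $[-2,2)$ of length $\ell_j=2^{2-j}$ which contains $t$. Abbreviate $x(y+t\omega)$ to $x[t]$, and put

$$R_j(t)=\frac{x[a+\ell_j]-x[a]}{\ell_j}.$$

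By (3), $\|R_0\|\le1$. For uniformly distributed $t$, the sequence $R_j-R_0$ is a walk with steps

$$b_{j+1}=\frac{x[a]+x[a+\ell_j]-2x[a+\ell_j/2]}{\ell_j}.$$

Choose $J$ with $\varepsilon/2<\ell_JQ\le\varepsilon$. Then $1\le J\le7n$.

Suppose that $z=y+t\omega\in\Omega_Q$, and let $i=i(z)$. Applying (6) at both ends of $I_J(t)$ gives

$$\|T_i\omega-R_J(t)\|\le4c_1Q.\tag{9}$$

If $z'=z+\rho\omega$ with $|\rho|\le\ell_j$, then convexity of $\Delta_{s_i}$ and (5) give

$$\Delta_{s_i}(z'-s_i)\le\tfrac12\Delta_{s_i}(2(z-s_i))+\tfrac12\Delta_{s_i}(2\ell_j\omega)\lesssim\varepsilon^2+\Delta_{s_i}(2^{-j}\cdot8\omega).$$

Apply Lemma 2.2 with coefficients $1,1,-2$, and then (d). We obtain

$$\sum_{j=1}^J\|b_j\|^2\lesssim\sum_{j=0}^{J-1}4^j\big(\varepsilon^2+\Delta_{s_i}(2^{-j}\cdot8\omega)\big)\lesssim4^J\varepsilon^2+|\omega|_i^2\lesssim Q^2 .$$

Thus the left side is at most $c_2Q^2$, with $c_2=c_2(k)$, whenever $z\in\Omega_Q$.

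Define a new walk $M$ by replacing $b_j$ with $0$ whenever $j>J$ or $\sum_{l\le j}\|b_l\|^2>c_2Q^2$. This decision depends only on the first $j-1$ signs. At points of $\Omega_Q$ we have $M_J=R_J-R_0$. After rescaling, Lemma 1.1 with $7n$ in place of $n$ gives

$$\mathbb E\|M_J\|^q\lesssim\big(Q\mu(7n)/\sqrt n\big)^q\lesssim(Q\tau)^q.$$

Together with (9), this proves (8).

*Step 4: averaging over directions.* The ellipsoid $\{|\zeta|_i\le1\}$ has volume proportional to $1/D_i$. There is a norm-one functional $x^*$ such that $x^*\circ T_i$ has norm $\Lambda_i$ with respect to $|\cdot|_i$. Using it, and then polar coordinates, we get

$$\frac{\Lambda_i^q}{D_i}\lesssim\int_{|\zeta|_i\le1}\|T_i\zeta\|^q\,d\zeta=\frac1{q+k}\int_{|\omega|=1}\frac{\|T_i\omega\|^q}{|\omega|_i^{q+k}}\,d\omega .$$

Put $i=i(z)$ and integrate over $\Omega$. By (8), the result is $\lesssim\tau^q\sum_QQ^{-k}\lesssim\tau^qn^{-k/2}$. Since $D_i\ge n^{k/2}$ and $\tau\ge1/2$, it follows that

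$$\int_\Omega\frac{(1+\Lambda_{i(z)})^{3k}}{D_{i(z)}}\,dz\lesssim\tau^{3k}n^{-k/2}.$$

By (b) and (c), $\int_\Omega D_{i(z)}^2\,dz\lesssim n^k$. Hölder's inequality in (7) now gives

$$N\varepsilon^k\lesssim\big(\tau^{3k}n^{-k/2}\big)^{1/3}\big(n^k\big)^{2/3}=\mu(n)^k .\qquad\square$$

## 3. Applications to the size of solution sets of (VOP)

**Theorem 3.1.** *If $(VOP)_u$ satisfies (i), (ii), (iv) and (v), then there is $c>0$ such that*

$$P(\Sigma,2^{-n})\le c\big(2^n\mu_X(n)\big)^k\qquad\text{for all }n\ge1 .$$

*Proof.* Combine Proposition 2.1 with Theorem 2.4, increasing $n$ by a constant to absorb $\gamma$. □

The next theorem shows that this bound cannot be improved, for any ordering cone.

**Theorem 3.2.** *Let $Y$, $\mathcal K$ and $d$ be given, and let $X$ be a Banach space with $\dim X\ge2k$. There are a problem satisfying (i)–(v) and a constant $c>0$ such that*

$$P(\Sigma,2^{-n})\ge c\big(2^n\mu_X(n)\big)^k\qquad\text{for all }n\ge1 .$$

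*In this problem $\phi$ does not depend on $u$, and $\Sigma$ is homeomorphic to $[0,1]^k$.*

*Proof.* Write $X=\mathbb R^k\oplus X_0$ with $X_0$ closed, and $x=(s,\xi)$. The norm of $X$ is equivalent to $|s|+\|\xi\|$.

Take the walk of Lemma 1.2 with $r=2k$, project it onto $X_0$, and rescale it so that its steps $b_j$ have norm at most $1$. Applying that lemma to the subspaces $\mathbb R^k\oplus V$, we see that the new walk satisfies

$$\mathbb E\operatorname{dist}(M_n,V)\gtrsim\mu_X(n)\qquad(V\subset X_0,\ \dim V<k,\ n\ge2k+1).\tag{10}$$

*Step 1: a curve whose slopes follow the walk.* Let $\chi$ be the $1$-periodic piecewise linear function with values $0,\frac14,0,-\frac14$ at $0,\frac14,\frac12,\frac34$. Put $\Psi(t)=\int_0^t\chi$. Then $\chi$ is $1$-Lipschitz, $0\le\Psi\le1/16$, and both functions vanish at the integers.

For $t\in[0,1)$ let $r_j(t)=1$ if the $j$-th digit of $t$ in base $4$ is $0$ or $1$, and $r_j(t)=-1$ otherwise. These are independent uniform signs. Write $b_j(t)=b_j(r_1(t),\dots,r_{j-1}(t))$ and define

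$$f_n(t)=\sum_{j=1}^n4^{1-j}\Psi(4^{j-1}t)\,b_j(t),\qquad f_n(1)=0,\qquad f=\lim_nf_n .$$

The function $b_j(t)$ can jump only where $4^{j-1}t$ is an integer. Hence $f_n$ is continuously differentiable, and

$$\|f-f_n\|_\infty\le4^{-n}/12,\qquad\|f_n'\|_\infty\le n,\qquad\operatorname{Lip}(f_n')\le4^n/3 .\tag{11}$$

For $0\le\rho\le\frac14$ we have $\chi(\rho)+\chi(\rho+\frac14)=\frac14$. Also $\chi(t+\frac12)=-\chi(t)$. Averaging over the two digits compatible with $r_j$ shows that $\chi(4^{j-1}t)$ has conditional mean $r_j/8$ given all the signs. Therefore $f_n'$ has conditional mean $M_n/8$. By Jensen's inequality and (10),

$$\int_0^1\operatorname{dist}(f_n'(t),V)\,dt\gtrsim\mu_X(n)\qquad(V\subset X_0,\ \dim V<k,\ n\ge2k+1).\tag{12}$$

For $s\in[0,1]^k$ put $G(s)=\frac1k\sum_{a=1}^kf(s_a)$, and define $G_n$ from $f_n$ in the same way. By (11), $\|G\|\le1$, and $\|G(s)-G(\bar s)\|\le n|s-\bar s|+4^{-n}$ for every $n$. Consequently

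$$\|G(s)-G(\bar s)\|^2\lesssim|s-\bar s|.\tag{13}$$

*Step 2: a convex function with a valley along the graph of $G$.* On $D=[0,1]^k\times B_{X_0}$ define

$$g(s,\xi)=|s|^2+\sup_{n\ge0}4^{-n}\big(\|\xi-G_n(s)\|-4^{-n}\big).$$

For $\|x^*\|\le1$, the function $|s|^2+4^{-n}x^*(\xi-G_n(s))$ is convex by (11). Its Lipschitz constant on $D$ is bounded independently of $n$ and $x^*$. So $g$ is convex and Lipschitz.

Let $\rho=\|\xi-G(s)\|\le2$. If $\rho=0$, the terms of the supremum are negative and tend to $0$. If $\rho>0$, the term with $\rho/12<4^{-n}\le\rho/3$ is at least $\rho^2/24$. Thus

$$g(s,G(s))=|s|^2,\qquad g(s,\xi)\ge|s|^2+\tfrac1{24}\|\xi-G(s)\|^2.\tag{14}$$

*Step 3: the problem.* Write $s=(s',s'')\in\mathbb R^d\times\mathbb R^{m-1}$. In the coordinates of (1), put

$$C(u)=\{(s,\xi)\in D:\ s'=u\},\qquad\phi(s,\xi)=\Big(\frac{2\sqrt k+1}\alpha\,s'',\ g(s,\xi)\Big).$$

Conditions (i), (ii) and (v) hold. Let $x=(s,\xi)$ and $\bar x=(\bar s,G(\bar s))$ belong to $C(u)$. Then $|s''-\bar s''|=|s-\bar s|$ and $|s|^2-|\bar s|^2\ge-2\sqrt k\,|s-\bar s|$. By (1), (14) and (13),

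$$\operatorname{dist}(\phi(x)-\phi(\bar x),-\mathcal K)\gtrsim\|\xi-G(s)\|^2+|s-\bar s|\gtrsim\|x-\bar x\|^2 .$$

So the points of the graph of $G$ are efficient and uniformly sharp. By (14), every other feasible point $(s,\xi)$ is strictly dominated by $(s,G(s))$. Hence (iii) and (iv) hold, and $\Sigma$ is the graph of $G$.

*Step 4: separated solutions.* Let $n\ge2k+1$ and $\eta=4^{-n}$. Put

$$\delta_a(s)=\operatorname{dist}\big(f_n'(s_a),\ \operatorname{span}\{f_n'(s_1),\dots,f_n'(s_{a-1})\}\big).$$

Integrating in the order $s_k,\dots,s_1$ and using (12), we obtain

$$\int_{[0,1]^k}\delta_1\cdots\delta_k\,ds\gtrsim\mu_X(n)^k.\tag{15}$$

Divide $[0,1]^k$ into cubes of side $\eta$. In each cube choose a point $s$ at which $\delta_1\cdots\delta_k$ is at least its mean over that cube. By (11), for $z,z'$ in this cube,

$$\Big\|G(z)-G(z')-\frac1k\sum_a(z_a-z_a')f_n'(s_a)\Big\|\le\eta .$$

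Take a grid in the cube with mesh $2k\eta/\delta_a(s)$ in the $a$-th coordinate, using a single value if $\delta_a(s)=0$. It has at least $\prod_a(\delta_a(s)/(2k))$ points. For distinct grid points $z,z'$, the last coordinate in which they differ shows that

$$\Big\|\sum_a(z_a-z'_a)f_n'(s_a)\Big\|\ge2k\eta .$$

Hence $\|G(z)-G(z')\|\ge\eta$.

Split the cubes into $2^k$ classes according to the parities of their positions. Distinct cubes in one class are at distance at least $\eta$. By (15), some class supplies $\gtrsim(4^n\mu_X(n))^k$ points of $\Sigma$ with mutual distances $\gtrsim4^{-n}$. Monotonicity and subadditivity of $\mu_X$ give the assertion for all large $n$. The remaining values are covered by decreasing $c$. □

**Example 3.3.** Without (v) the worst-case order is $\varepsilon^{-2k}$, provided that $\dim X\ge3k$.

For the upper bound, Proposition 2.1 and (3) send $\varepsilon$-separated solutions to $\gamma^2\varepsilon^2$-separated points of $B$.

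For the lower bound, recall that Hilbert's curve maps $[0,1]$ onto $[0,1]^2$ and is Hölder of order $1/2$. Using it in each coordinate, we obtain a map $G:[0,1]^k\to B_{X_0}$ onto a $2k$-dimensional parallelepiped, with $\|G(s)-G(z)\|^2\le L'|s-z|$. The function

$$g(s,\xi)=|s|^2+\max_{z\in[0,1]^k}\big(\|\xi-G(z)\|^2-L'|s-z|\big)$$

is Lipschitz on $D$ and satisfies (14). Step 3 above gives a problem satisfying (i)–(iv) for which $\Sigma$ is the graph of $G$. Hence $P(\Sigma,\varepsilon)\gtrsim\varepsilon^{-2k}$.

For $m=1$, each individual problem in this example is convex. So joint convexity in Theorem 3.1 cannot be weakened to convexity in $x$.

**Remark 3.4.** The assumptions of [4] give no such bound for general vector equilibrium problems, even with $\mathcal K=\mathbb R^2_+$. Let $\Gamma$ be any nonempty closed subset of $C=B_X$. Put

$$\delta(x,y)=8\big(\operatorname{dist}(y,\Gamma)^2-\operatorname{dist}(x,\Gamma)^2\big),$$
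$$F(x,y)=\big(\delta(x,y)+\|x-y\|^2,\ \ \delta(x,y)-2\|x-y\|^2\big).$$

This bifunction is Lipschitz on $C\times C$. If $F(x,y)\not<0$, its first component is nonnegative, so the second component of $F(y,x)$ is at most $-\|x-y\|^2$. Thus $F$ is strongly pseudomonotone in the sense of [4].

If $x\in\Gamma$, the first component of $F(x,y)$ is positive for $y\ne x$. If $x\notin\Gamma$, choose $y\in\Gamma$ with $\|x-y\|^2\le2\operatorname{dist}(x,\Gamma)^2$. Then $F(x,y)<0<F(y,x)$. Hence the solution set is $\Gamma$, and the domination condition of [4, Theorem 3.1] holds.

## 4. Special cases: classical spaces and Hölder parametrizations

We use the following facts from [16, 17]. If $X$ is superreflexive, then there are $p>1$ and $c$ such that all walks satisfy

$$\mathbb E\|M_n\|^p\le c\sum_{j\le n}\mathbb E\|b_j\|^p .\tag{16}$$

The exponent can be taken equal to $2$ in Hilbert and finite-dimensional spaces, and to $\min(p,2)$ in $L_p$, $1<p<\infty$.

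If $X$ is not superreflexive, then $X^*$ has James's finite tree property. That is, there is $\delta>0$ such that for every $n$ some dyadic martingale $x_0^*+\sum_{j\le n}r_jb_j^*$ stays in $B_{X^*}$ and has $\|b_j^*\|\ge\delta$ on all paths.

**Corollary 4.1.** *Let $\dim X\ge2k$. Under (i)–(v), the bound*

$$P(\Sigma,\varepsilon)=O\big(\varepsilon^{-k}\log^{\kappa k}(1/\varepsilon)\big)\qquad(\varepsilon\to0)$$

*holds, and is attained by one problem at all small scales, with*

- *$\kappa=1/2$ if $X$ is a Hilbert space or is finite-dimensional,*
- *$\kappa=1/\min(p,2)$ if $X$ is $\ell_p$ or $L_p[0,1]$, $1<p<\infty$,*
- *$\kappa=1$ if $X$ is not superreflexive.*

*For fixed $Y$, $\mathcal K$ and $d$, the space $X$ is superreflexive if and only if every problem satisfying (i)–(v) has $P(\Sigma,\varepsilon)=o(\varepsilon^{-k}\log^k(1/\varepsilon))$.*

*Proof.* By Theorems 3.1 and 3.2 it suffices to estimate $\mu_X$. Inequality (16) gives the upper bounds in the first two cases, and gives $\mu_X(n)=o(n)$ for every superreflexive $X$. The lower bounds follow from $\mu_X(n)\ge\sqrt n/2$ and, for $p<2$, from disjointly supported unit steps.

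If $X$ is not superreflexive, choose unit steps $b_j$ with $b_j^*(b_j)\ge\delta/2$. Pairing the two martingales gives $\mathbb E\|M_n\|\ge\sum_j\mathbb E\,b_j^*(b_j)\ge n\delta/2$. Since always $\mu_X(n)\le n$, the proof is complete. □

Finally, we express the results in terms of Hölder exponents. The next statement concerns arbitrary parametrizations of $\Sigma$, rather than the particular map $u\mapsto S(u)$.

**Corollary 4.2.**

1. *Under (i)–(v), for every $0<\lambda<1$ the closure of $\Sigma$ is the image of a compact subset of $[0,1]^k$ under a Hölder map of order $\lambda$.*
2. *In Theorem 3.2, $\Sigma$ is not contained in any Lipschitz image of a bounded subset of $\mathbb R^k$.*
3. *In Example 3.3, $\Sigma$ is not contained in the image of a bounded subset of $\mathbb R^k$ under any Hölder map of order $\lambda>1/2$.*

*Proof.* Balka and Keleti [2] proved the following. If $A_1,A_2$ are compact metric spaces and the Hausdorff dimension of $A_1$ exceeds the upper box dimension of $A_2$, then $A_2$ is a Lipschitz image of a compact subset of $A_1$.

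By Theorem 3.1, the closure of $\Sigma$ is compact and has upper box dimension at most $k$. The cube $[0,1]^k$ with the metric $|s-z|^\lambda$ has Hausdorff dimension $k/\lambda>k$. This proves the first assertion.

The image of a bounded subset of $\mathbb R^k$ under a Hölder map of order $\lambda$ has packing numbers $O(\varepsilon^{-k/\lambda})$. Since $\mu_X(n)\to\infty$, the other assertions follow from Theorem 3.2 and Example 3.3. □

In particular, a convex bicriteria problem in the plane can satisfy (i)–(iv) and have an arc of infinite length as its efficient set. The restriction $\dim X\ge2k$ is used only for the lower bound. We have not determined the exact order for $k<\dim X<2k$.
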